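# The Price of Online De-biasing in Vector-Valued PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the best PAC-Bayes-kl inequality for $M$ error types and $m$ observations whose conditional means depend on the past. Biggs and Guedj use such an inequality to de-bias losses with online estimators. Inside the logarithm they keep the factor of order $m^{(M-1)/2}$ known for independent data. We show that the correct order is $m^{5(M-1)/4}$ for $M\le4$, $m^5\log m$ for $M=5$, and $m^{(3M-5)/2}$ for $M\ge6$. Their three-type inequality fails even for i.i.d. classification, and the least factor that repairs it is of order $m^{5/2}$, in place of $2m$. The risk certificate they derive from it survives whenever it is below $1-1/m$. Its factor can be reduced to roughly $\sqrt m$, and no further.

## 1 INTRODUCTION AND OVERVIEW

PAC-Bayes bounds certify a randomised predictor using the data on which it was trained. They are tighter when the loss has low variance, so it helps to subtract the loss of a reference predictor that finds the same examples difficult.

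Biggs and Guedj (2022), building on Mhammedi et al. (2019), let this reference be retrained as examples arrive. On each example a hypothesis does worse than the reference, does better, or ties. Their main theorem states that the frequencies of these three types satisfy
$$\mathrm{kl}(\text{observed}\,\|\,\text{expected})\le\frac{\mathrm{KL}(\rho,\pi)+\log(2m/\delta)}{m}$$
with probability at least $1-\delta$, simultaneously for all posteriors $\rho$. The same bound holds for a fixed reference, so retraining appears to cost nothing.

We ask *what the smallest valid logarithmic term is when the expected frequencies depend on the data*.

### 1.1 NOTATION

A *problem* consists of a prior $\pi$ on a space $\mathcal W$, a filtration $(\mathcal F_t)$, and adapted vectors $U_1(w),\dots,U_m(w)$ in the simplex $\Delta_M$ of distributions on $M$ types. Write $\mu_t(w)=\mathbb E[U_t(w)\mid\mathcal F_{t-1}]$, with all quantities jointly measurable. Put
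$$N=\sum_{t=1}^mU_t,\qquad A=\sum_{t=1}^m\mu_t,\qquad Y=\sum_jN_j\log\frac{N_j}{A_j}=m\,\mathrm{kl}\Big(\frac Nm\Big\|\frac Am\Big).$$
For a posterior $\rho$, we average $N$ and $A$ over $w\sim\rho$ and compute $Y(\rho)$ from these averages. A factor $C$ is *valid* at level $\delta\in(0,1)$ if, with probability at least $1-\delta$,
$$Y(\rho)\le \mathrm{KL}(\rho,\pi)+\log\frac C\delta\qquad\text{for all }\rho.\tag{1}$$

In a *de-biased problem*, the examples $Z_t$ are i.i.d., the loss $\ell(w,z)$ lies in $[0,1]$, and a reference loss $\ell^\star_t(\cdot)\in[0,1]$ is chosen using $Z_1,\dots,Z_{t-1}$. With $X_t=\ell(w,Z_t)-\ell_t^\star(Z_t)$, set
$$U_t(w)=\big(\max(X_t,0),\ \max(-X_t,0),\ 1-|X_t|\big).$$
We call these types $+$, $-$ and $0$. The excess risk is $\mathcal E(\rho)=(A_+(\rho)-A_-(\rho))/m$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $M$, and $\oplus$ is addition modulo 1.

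**Our contributions.** We find the order of the least valid factor for every fixed $M$, uniformly in $\delta$. Its form changes at five types. We then show that de-biased classification attains the worst case for three types when $\delta$ is small.

### 1.2 KL-BASED BOUNDS AND RANDOM MEANS

For i.i.d. data, Maurer (2004) proves (1) with $C=2\sqrt m$ when $M=2$. Adams et al. (2024) obtain $C\asymp m^{(M-1)/2}$ for general $M$. Seldin et al. (2012) extend the binary bound to dependent sequences with a deterministic conditional mean. Supermartingale methods allow random means when a tuning parameter is fixed or mixed over (see Chugg et al., 2023), but do not identify the best factor in (1).

The closest statement to ours is Theorem 5 of Biggs and Guedj (we use the numbering of their October 2022 preprint). It rests on their Theorem 4, whose proof moves each $\mu_t$ outside an expectation. That step is legitimate for deterministic means, whereas a retrained reference makes the means random. Their results for a fixed reference are unaffected.

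**A further contribution.** Applications use a one-sided consequence of (1), namely an upper bound on $\mathcal E(\rho)$. We prove this certificate separately, with a smaller logarithmic term whose leading coefficient is optimal.

## 2 WARM UP

We first show that the factor $2m$ fails at every confidence level, for posteriors whose complexity is a small fraction of $m$. Any $\{0,1\}$-valued losses can be viewed as misclassification losses by taking the label to be constant.

**Proposition 1.** *Fix $K,\varepsilon>0$. For all large $m$ there is a de-biased problem with $\{0,1\}$-valued losses in which, with probability at least $1-\varepsilon$, some $\rho$ satisfies*
$$\mathrm{KL}(\rho,\pi)\le\varepsilon m,\qquad Y(\rho)\ge\mathrm{KL}(\rho,\pi)+\log m+K.$$

*Proof.* Choose an integer $r\ge1/\varepsilon$ with $e^{-r/2}\le\varepsilon/2$, and put $n=\lfloor m/(2r)\rfloor\ge m/(4r)$. Let $f_0=0$ and $f_j=2^{j-n}$ for $1\le j\le n$.

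An example is $(\sigma,\zeta)$. Here $\sigma=0$ with probability $1/2$, and otherwise $\sigma$ is uniform on $\{1,\dots,n\}$. The variable $\zeta$ is independent and uniform on $[0,1)$. The prior is uniform on $[0,1)$, and $\ell(w,(\sigma,\zeta))=\mathbf 1\{w\oplus\zeta\ge f_\sigma\}$.

We will use the decomposition
$$Y=\sum_jh(N_j,A_j),\qquad h(u,v)=u\log(u/v)-u+v\ge0.\tag{2}$$
For $u\ge v$, the function $h$ increases in $u$, decreases in $v$, and is at least $(u-v)^2/(2u)$.

Let $S_t$ count the occurrences of $\sigma=0$ up to time $t$. Let $T$ be the first $t$ with
$$S_t\ge t/2+5r\quad\text{and}\quad h(S_t,t/2+5r)\ge K+\log(4er^2).$$
By the law of the iterated logarithm, $T$ is almost surely finite. Its law does not depend on $m$.

The reference uses $\ell^\star=\mathbf 1\{\sigma=0\}$ up to time $T$. It then tries $\ell^\star=\mathbf 1\{\sigma=j\}$ for $j=1,\dots,n$ in turn, for $r$ rounds each. Once it incurs a loss in this search, it switches to $\ell^\star=0$. For large $m$, with probability at least $1-\varepsilon$, we have $T\le m/2$ and the search stops at some time $t$ and index $j$.

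On this event let $\rho$ be uniform on $\{w:w\oplus\zeta_t<f_j\}$. Then $\mathrm{KL}(\rho,\pi)=\log(1/f_j)\le\varepsilon m$, and
$$N_-=1,\qquad A_-\le\frac{rf_j}{n},\qquad N_0\ge S_T,\qquad A_0\le\frac T2+\frac r2+\frac mn\le\frac T2+5r.$$
The last bound holds because a tie requires $\ell^\star=1$ or $\ell=0$. By (2),
$$Y(\rho)\ge\log\frac n{erf_j}+K+\log(4er^2)\ge\mathrm{KL}(\rho,\pi)+\log m+K.\qquad\square$$

The factor $m$ comes from searching linearly many scales for the probability of a rare type. The general result describes how several such searches interact.

## 3 MAIN RESULTS

Define
$$R(M,m)=m^{(3M-5)/2}\sum_{k=1}^mk^{-(M-1)/4}\ \asymp\ \begin{cases}m^{5(M-1)/4},&M\le4,\\ m^5\log m,&M=5,\\ m^{(3M-5)/2},&M\ge6.\end{cases}$$

**Theorem 1.** *Fix $M\ge2$. For all $m\ge m_0(M)$ and all $\delta\in(0,1)$, the least factor valid at level $\delta$ in every problem is $\asymp R(M,m)$. Moreover, there is a problem in which, with probability one, some $\rho$ satisfies*
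$$Y(\rho)\ge\mathrm{KL}(\rho,\pi)+\log R(M,m)-O_M(1).$$

For intuition, consider $d=M-1$ rare types, the first of which appears at time $k$. Averaging the conditional means loses power when the rounds before and after $k$ differ, and this limits the useful counts to $m/\sqrt k$. Each rare type contributes the square root of its count.

Each of the other $d-1$ rare types also contributes a factor $m$ from its search. These later types impose no new limit on the counts, because their arrival can be offset by making the first rare type less frequent. Summing $m^{d-1}(m/\sqrt k)^{d/2}$ over $k$ gives $R(M,m)$.

### 3.1 ONLINE DE-BIASING

A de-biased problem is quite constrained, since the examples are i.i.d. and all hypotheses share one reference. It nevertheless attains the general worst case.

**Theorem 2.** *The least factor $C(m)$ that is valid at every level in every de-biased problem satisfies $C(m)\asymp m^{5/2}$ for large $m$. The lower bound holds with $\{0,1\}$-valued losses, at every $\delta$ below a positive threshold depending on $m$.*

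Thus $\log(2m/\delta)$ in the first inequality of Biggs and Guedj's Theorem 1 must become $\frac52\log m+\log(1/\delta)+O(1)$.

### 3.2 POSTERIORS OF MODERATE COMPLEXITY

The extremal posteriors above have very large complexity. If we restrict to complexity $O(m)$, the coefficient of $\log m$ is exactly twice the classical one.

**Theorem 3.** *Fix $M\ge2$, $b>0$ and $\delta\in(0,1)$, and require (1) only for posteriors with $\mathrm{KL}(\rho,\pi)\le bm$. For large $m$, the least factor valid in every problem is of order $m^{M-1}$, with constants depending on $M$ and $b$.*

## 4 PROOFS AND COROLLARIES

Label the types $0,\dots,d$, where $d=M-1$. We first bound an exponential moment, then construct a matching example, and finally turn that example into PAC-Bayes problems.

### 4.1 REDUCTION TO TREES

A *tree* assigns a vector $\mu_t\in\Delta_M$ to each history $x_{<t}\in\{0,\dots,d\}^{t-1}$. It defines a law $P(x)=\prod_t\mu_{t,x_t}$ on paths of length $m$. Each path has counts $N$, cumulative means $A$ and a statistic $Y(x)$.

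The next lemma is a sequential form of the convexity reduction of Maurer (2004) and Seldin et al. (2012).

**Lemma 1.** *Let $\Psi$ be continuous, convex and increasing on $[0,\infty)$, with $\Psi(\infty)=\infty$. Suppose $\sum_xP(x)e^{\Psi(Y(x))}\le C$ for every tree. Then (1) holds in every problem with $\Psi(Y(\rho))$ on its left side.*

*Proof.* Let $\Phi_m(N,A)=e^{\Psi(Y)}$. With $e_j$ the basis vectors and $0\cdot\infty=0$, define
$$\Phi_{t-1}(N,A)=\sup_{\mu\in\Delta_M}\sum_j\mu_j\Phi_t(N+e_j,A+\mu).$$
By induction, each $\Phi_t$ is lower semicontinuous and convex in $N$. Also $\Phi_0(0,0)$ is the supremum over trees, so it is at most $C$.

Convexity gives $\Phi_t(N+U_t,A+\mu_t)\le\sum_jU_{t,j}\Phi_t(N+e_j,A+\mu_t)$. Taking conditional expectations successively yields $\mathbb Ee^{\Psi(Y(w))}\le C$ for every $w$. Joint convexity of $Y$ and the Donsker–Varadhan inequality give
$$\Psi(Y(\rho))\le\mathbb E_\rho\Psi(Y(w))\le\mathrm{KL}(\rho,\pi)+\log\mathbb E_\pi e^{\Psi(Y(w))}.$$
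Tonelli's theorem and Markov's inequality finish the proof. $\square$

### 4.2 THE UPPER BOUND

**Proposition 2.** *Every tree satisfies*
$$\sum_xP(x)e^{Y(x)}\lesssim R(M,m),\qquad\sum_{x:\,Y(x)\le L}P(x)e^{Y(x)}\lesssim L^{M-1}\quad(L\ge m).$$

*Proof.* It suffices to sum over paths of positive probability whose set of observed types is a given set $S$.

**Step 1: an integral bound for each path.** Put $\hat\theta_j=N_j/A_j$ for $j\in S$. Let $a\in S$ minimise $\hat\theta_j$, and let $r$ maximise $N_j$. For $\theta\in(0,\infty)^S$, extended by zero, write
$$s_t=\theta\cdot\mu_t,\qquad\bar s=\frac1m\sum_ts_t,\qquad g_t=\frac{\theta_{x_t}\mu_{t,x_t}}{\bar s}\,e^{1-s_t/\bar s},\qquad d\nu=\prod_{j\in S}\frac{d\theta_j}{\theta_j}.$$
Let $\mathcal B(x)$ consist of the points $\theta_j=\hat\theta_je^{u+\lambda_j}$ with $u\in[1,2]$ and $\lambda_r=0$. For $j\ne r$, we take $\lambda_j\in[-N_j^{-1/2},0]$ if $j=a$, and $\lambda_j\in[0,N_j^{-1/2}]$ otherwise.

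On this set $\bar s=e^u\sum_j(N_j/m)e^{\lambda_j}$, and $\lambda_a$ is the smallest $\lambda_j$. Hence
$$\frac{N_j}m\le\hat\theta_j\le\theta_j\le e^3\hat\theta_j,\qquad1\le\bar s\le e^3,\qquad\frac{\theta_a}{\bar s}\le\hat\theta_a.\tag{3}$$
The exponential factors in $\prod_tg_t$ cancel. Using $\log z\le z-1$, and $e^\lambda-1-\lambda\le\lambda^2$ for $|\lambda|\le1$, we get
$$\prod_tg_t\ge P(x)e^{Y(x)}\exp\Big(-\sum_jN_j(e^{\lambda_j}-1-\lambda_j)\Big)\ge e^{-M}P(x)e^{Y(x)}.$$
Since $\nu(\mathcal B(x))=\prod_{j\ne r}N_j^{-1/2}$ and $N_r\ge m/M$,
$$P(x)e^{Y(x)}\lesssim\Big(\frac1m\prod_{j\in S}N_j\Big)^{1/2}\int_{\mathcal B(x)}\prod_tg_t\,d\nu.\tag{4}$$

**Step 2: integrating at first occurrences.** Choose $H\subseteq S$. Fix the coordinates $\theta_H$, and fix the first-occurrence times $\tau_j$ of the types in $S\setminus H$. We bound each $g_t$ on $\mathcal B(x)$ by a multiple of a normalised factor $q_t$.

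If $t=\tau_j$, put $q_t=ze^{-z}$ with $z=\theta_j\mu_{t,j}/e^3$. Then $g_t\le e^4q_t$ by (3), and $\int_0^\infty q_t\,d\theta_j/\theta_j=1$.

At any other time, $x_t$ belongs to $S_t=H\cup\{j\in S\setminus H:\tau_j<t\}$. Put $s_t'=\sum_{j\in S_t}\theta_j\mu_{t,j}\le s_t$ and $q_t=\theta_{x_t}\mu_{t,x_t}/s_t'$. This sums to one over $x_t\in S_t$, and
$$g_t\le q_t\,f(s_t'/\bar s)\le q_t,\qquad\text{where }f(z)=ze^{1-z}.\tag{5}$$

Each $q_t$ depends only on $x_1,\dots,x_t$, on $\theta_H$, and on those $\theta_j$ with $\tau_j\le t$. Summing or integrating backwards from $t=m$ therefore gives
$$\sum_{x\text{ with these times }\tau_j}\ \int\prod_tq_t\prod_{j\in S\setminus H}\frac{d\theta_j}{\theta_j}\le1.\tag{6}$$

**Step 3: three classes of paths.** We apply (4) and (6) to each class, treating separately the boundedly many choices of the distinguished types.

*(i) Some type is absent.* Take $H=\emptyset$. One of the $\tau_j$ equals 1, so there are $\lesssim m^{|S|-1}$ choices of times. The prefactor in (4) is at most $m^{(|S|-1)/2}$. The total is $\lesssim m^{3(M-2)/2}$.

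*(ii) All types occur, and two types $i,j$ have $\hat\theta_i,\hat\theta_j\le2$.* Take $H=\{i,j\}$. By (3), the prefactor is at most $m^{d/2}\sqrt{\theta_i\theta_j}$, and $\theta_i,\theta_j\le2e^3$. The integral over $\theta_H$ is thus $\lesssim m^{d/2}$. There are at most $m^{d-1}$ choices of times, so the total is $\lesssim m^{(3M-5)/2}$.

*(iii) All types occur, and $\hat\theta_j>2$ for every $j\ne a$.* Take $H=\{a\}$, and put $K=m-N_a$ and $k=\min_{j\ne a}\tau_j$. We have $A_a\ge m-K/2$, so $\hat\theta_a\le1-K/(2m)$.

For $t<k$, (3) gives $s_t'/\bar s\le\hat\theta_a$. The function $f$ increases on $[0,1]$, and $f(1-z)\le e^{-z^2/2}$ there. Hence (5) supplies an extra factor $e^{-(k-1)K^2/(8m^2)}$. Its product with the prefactor in (4) is at most
$$\sqrt{\theta_a}\,K^{d/2}e^{-(k-1)K^2/(8m^2)}\lesssim\sqrt{\theta_a}\,(m/\sqrt k)^{d/2}.$$
Here $\theta_a\le e^3$, and at most $dm^{d-1}$ choices of times have minimum $k$. The total is $\lesssim m^{d-1}\sum_k(m/\sqrt k)^{d/2}=R(M,m)$. This proves the first claim.

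**Step 4: the truncated sum.** Take $H=S$. If $Y(x)\le L$, then (2) and (3) give $N_j(\log\theta_j-4)\le L$ and $N_j\le m\theta_j$ on $\mathcal B(x)$. In particular $\theta_j\le e^{L+4}$. Each coordinate therefore contributes to (4) a factor at most
$$\int_0^{e^5}\sqrt{m\theta}\,\frac{d\theta}\theta+\int_{e^5}^{e^{L+4}}\sqrt{\frac L{\log\theta-4}}\,\frac{d\theta}\theta\lesssim L.$$
This suffices if $|S|<M$. Otherwise $\hat\theta_a\le1$, so coordinate $a$ contributes only $O(\sqrt m)$, which cancels the $m^{-1/2}$ in (4). $\square$

### 4.3 A MATCHING CONSTRUCTION

We will make types $1,\dots,d$ very rare, so that only the relative sizes of their probabilities matter. A *design* assigns to each history a vector $v_t\in[0,\infty)^M$ with $v_{t,0}=1$. Along a path put $V=\sum_tv_t$. Let $\mathcal X$ be the set of paths with $x_m=1$ and $\prod_tv_{t,x_t}>0$, and define
$$\omega(x)=\prod_tv_{t,x_t}\prod_{j:N_j>0}\Big(\frac{N_j}{V_j}\Big)^{N_j},\qquad\Omega=\sum_{x\in\mathcal X}\omega(x).$$

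**Proposition 3.** *For $m\ge m_0(M)$ there is a design with $\Omega\gtrsim R(M,m)$.*

*Proof.* **Step 1: the design.** Put $n=\lfloor m/(d+2)\rfloor$. There are three stages.

*Search* (the first $m-n-1\ge dn$ rounds). For $j\ge1$, use $v_{t,j}=2^t$ up to and including the first occurrence $\tau_j$ of type $j$. After $\tau_1$, use $v_{t,1}=2^{\tau_1}y$, where $y=\tau_1^{-1/2}$. For $j\ge2$, use $v_{t,j}=0$ after $\tau_j$. If some type $j\ge1$ has not appeared by the end of this stage, use $v_t=(1,0,\dots,0)$ from then on.

*Exchange* (the next $n$ rounds, indexed by $i=1,\dots,n$). With $\alpha_i=i/n$, use
$$v_{i,1}=2^{\tau_1}y(1-\alpha_iz_i),\qquad v_{i,j}=2^{\tau_j}\frac{y\alpha_i}{4d}\quad(j\ge2).$$
Here $z_i=\min(1/2,F_i/D_i)$, with $z_i=0$ if $D_i=0$. Summing over earlier rounds of this stage,
$$F_i=\sum_{r<i}\mathbf 1\{x_r\ge2\},\qquad D_i=\sum_{r<i}\frac{\alpha_r\mathbf 1\{x_r=1\}}{1-\alpha_rz_r}.$$

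*Last round.* Use $v_{m,1}=2^{\tau_1}$, and $v_{m,j}=0$ for $j\ge2$.

**Step 2: change of measure.** Let $\theta_0=1$ and $\theta_1,\dots,\theta_d>0$. Put $s_t=\theta\cdot v_t\ge1$, with average $\bar s$, and now write $d\nu=\prod_{j\ge1}d\theta_j/\theta_j$. Let $Q_\theta$ be the path law with conditional probabilities $\theta_jv_{t,j}/s_t$.

For $x\in\mathcal X$ with all counts positive, the Dirichlet integral and Stirling's formula give
$$\int Q_\theta(x)\prod_t\frac{s_t}{\bar s}\,d\nu=\omega(x)\,\frac{m^m}{\Gamma(m)}\prod_j\frac{\Gamma(N_j)}{N_j^{N_j}}\asymp\omega(x)\Big(\frac m{\prod_jN_j}\Big)^{1/2}.$$
The second derivative of $\log$ is at least $-1$ on $[1,\infty)$, and $\bar s$ minimises $s\mapsto\sum_t(s_t-s)^2$. Thus $\prod_t(s_t/\bar s)\ge\exp(-\frac12\sum_t(s_t-s)^2)$ for any $s=s(\theta)$. It follows that
$$\Omega\gtrsim\int\mathbb E_{Q_\theta}\Big[\Big(\frac1m\prod_jN_j\Big)^{1/2}e^{-\frac12\sum_t(s_t-s)^2}\mathbf 1\{x_m=1\}\Big]\,d\nu.\tag{7}$$

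Choose integers $k_j\in((j-1)n,jn]$ for $1\le j\le d$. Consider the box on which $b_j:=\theta_j2^{k_j}\in[1,2)$ for all $j\ge1$. These boxes are disjoint, and each has measure $(\log2)^d$. Fix $\theta$ in one of them, and take $y=k_1^{-1/2}$ and $s=1+b_1y$. We show that the expectation in (7) is $\gtrsim(ny)^{d/2}$.

**Step 3: the search finds the box.** Let $G$ be the event that $\tau_j=k_j$ for all $j\ge1$. Put $c_t=\sum_{j:k_j\ge t}\theta_j2^t$, so that $\sum_tc_t\le4d$. On search histories consistent with $G$,
$$s_t=1+c_t+b_1y\mathbf 1\{t>k_1\}.$$
At time $k_j$, type $j$ has probability at least $1/(3+4d)$. At any other time, no new rare type appears with probability at least $1/(1+c_t)\ge e^{-c_t}$. Hence $Q_\theta(G)\ge e^{-4d}(3+4d)^{-d}$.

On $G$, the search contributes at most $16d^2+k_1b_1^2y^2\le16d^2+4$ to $\sum_t(s_t-s)^2$. The last round contributes at most 4.

**Step 4: the exchange keeps $s_t$ nearly constant.** Condition on any search history in $G$. Put $z=\sum_{j\ge2}b_j/(4db_1)\in[0,1/2]$. During the exchange,
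$$s_i-s=b_1y\alpha_i(z-z_i),\qquad1\le s_i\le4.$$
Let $\Lambda_i=\sum_{r<i}\alpha_rb_1y/s_r$ and $L_i=yi(i-1)/(2n)$, so that $\Lambda_i\ge L_i/4$.

Both $F_i-z\Lambda_i$ and $D_i-\Lambda_i$ are martingales. Their increments in round $r$ have conditional variances at most $\alpha_ry$ and $4\alpha_ry$. Their second moments are therefore at most $L_i$ and $4L_i$. For $i\ge2$,
$$|z_i-z|\le\frac2{\Lambda_i}\big(|F_i-z\Lambda_i|+|D_i-\Lambda_i|\big).$$
If $D_i\ge\Lambda_i/2$, this follows from $|z_i-z|\le|F_i-zD_i|/D_i$. Otherwise the right side exceeds one.

Consequently $\mathbb E(z_i-z)^2\le640/L_i$, and
$$\mathbb E\sum_{i=1}^n(s_i-s)^2\lesssim1+\sum_{i=2}^n\frac{y^2\alpha_i^2}{L_i}\lesssim1.$$
By Markov's inequality, this sum is bounded by a constant with probability at least $3/4$.

**Step 5: the counts are large.** In the at least $n/2$ rounds with $\alpha_i\ge1/2$, type 0 has conditional probability at least $1/4$. Every other type has conditional probability at least $y/(32d)$. The counts dominate the corresponding binomial variables, and $ny\ge\sqrt n$. So for large $m$, with probability at least $3/4$,
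$$N_0\ge n/16,\qquad N_j\ge ny/(128d)\quad\text{for all }j\ge1.$$
Finally, $x_m=1$ has conditional probability $b_1/(1+b_1)\ge1/2$.

Given $G$, the events of Steps 4 and 5 hold together with probability at least $1/4$. Summing (7) over the boxes gives
$$\Omega\gtrsim n^{d-1}\sum_{k=1}^n(n/\sqrt k)^{d/2}\gtrsim R(M,m).\qquad\square$$

### 4.4 FROM DESIGNS TO POSTERIORS

A large exponential moment does not by itself refute a PAC-Bayes bound. We must couple the hypotheses so that a violation is observed.

**Lemma 2.** *For any design with $\Omega>0$ and any $p\in(0,1]$, there is a problem in which, with probability at least $p$, some $\rho$ satisfies*
$$Y(\rho)-\mathrm{KL}(\rho,\pi)\ge\log\frac{\Omega}{2p}.$$

*Proof.* Put $p_x=p\,\omega(x)/\Omega$ for $x\in\mathcal X$. With $v_{\max}$ the largest entry of the design, choose $\eta>0$ so that
$$\eta v_{\max}\le\min\Big\{\frac1{2md},\ \min_{x\in\mathcal X}p_x\Big\}.\tag{8}$$
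Let $P$ be the law of the tree with $\mu_{t,j}=\eta v_{t,j}$ for $j\ge1$. Then $P(x)\ge\frac12\eta^{m-N_0}\prod_tv_{t,x_t}$.

Take $\pi$ uniform on $[0,1)^m$, and reveal an independent uniform $\zeta_t\in[0,1)$ in each round. For $t<m$, partition $[0,1)$ into consecutive intervals of lengths $\mu_{t,j}$, evaluated at the history of $w$. The type of $w$ is the index of the interval containing $w_t\oplus\zeta_t$, and $U_t(w)$ is the corresponding basis vector. For every realisation, the hypotheses with history $x_{<m}$ then have prior mass exactly $P(x_{<m})$.

In round $m$, also reveal an independent label that equals $x\in\mathcal X$ with probability $p_x$, and is blank otherwise. When the label is $x$, give type 1 to the hypotheses with history $x_{<m}$ and
$$w_m\oplus\zeta_m<\eta v_{m,1}(x_{<m})/p_x.$$
In all other cases give type 0. The conditional probability of type 1 after history $x_{<m}$ is still $\eta v_{m,1}(x_{<m})$.

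When the label is $x$, let $\rho$ be $\pi$ conditioned on following $x$. Then $e^{-\mathrm{KL}(\rho,\pi)}=P(x)/p_x$. Also $A_0\le m$ and $A_j\le\eta V_j$ for $j\ge1$. Therefore
$$e^{Y(\rho)-\mathrm{KL}(\rho,\pi)}\ge\frac{\omega(x)}{2p_x}=\frac\Omega{2p}.\qquad\square$$

*Proof of Theorem 1.* Lemma 1 with $\Psi(y)=y$ and Proposition 2 give the upper bound. Lemma 2 with $p=\min(1,2\delta)>\delta$ shows that every valid factor is at least $\Omega/4$, so Proposition 3 gives the lower bound. Taking $p=1$ gives the last assertion. $\square$

*Proof of Theorem 2.* The upper bound follows from Theorem 1. For the lower bound, take the design of Proposition 3 with $M=3$. Identify its types $0,1,2$ with $0,-,+$ respectively.

Let $\mathcal H$ be the set of histories of length less than $m$. An example is $(\sigma,\zeta)$, with $\zeta$ uniform on $[0,1)$ and independent of $\sigma$. The label $\sigma$ equals $h\in\mathcal H$ with probability $\gamma_h$, and equals $*$ otherwise. The prior is uniform on $[0,1)^m$. Define
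$$\ell(w,(*,\zeta))=1,\qquad\ell(w,(h,\zeta))=\mathbf 1\{w_{|h|+1}\oplus\zeta\ge r_h\},\qquad r_h=\frac{\eta\,v_{|h|+1,1}(h)}{\gamma_h}.$$

The reference keeps a single history $h$, initially empty. In round $t$ it uses
$$\ell^\star_t(\sigma,\zeta)=\mathbf 1\{\sigma=h\}+\mathbf 1\{\sigma=*,\ \zeta\ge\epsilon v_{t,2}(h)\}.$$
It then appends 1 to $h$ if $\sigma=h$. It appends 2 if $\sigma=*$ and $\zeta<\epsilon v_{t,2}(h)$, and appends 0 otherwise. For $x\in\mathcal X$ put
$$\beta(x)=\prod_{t:x_t=1}\gamma_{x_{<t}}\prod_{t:x_t=2}\epsilon v_{t,2}.$$

We choose the parameters in the following order.

1. Set $\epsilon=1/(4mv_{\max})$.
2. Take $\gamma>0$ so small that $\bar\gamma=\gamma|\mathcal H|\le1/(4m)$, and that $(1+m\bar\gamma/(\epsilon V_2))^{N_2}\le2$ on every path in $\mathcal X$ with $N_2>0$.
3. For each $x\in\mathcal X$, choose $\gamma_{x_{<m}}$ so that $\beta(x)=4\delta\omega(x)/\Omega$, and let all other $\gamma_h$ equal $\gamma$. For small enough $\delta$, every $\gamma_h$ is at most $\gamma$.
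4. Take $\eta>0$ so small that every $r_h\le1$.

Let $E_x$ be the event that the reference records $x$, and that $\sigma_t=*$ whenever $x_t\ne1$. These events are disjoint, and
$$\mathbb P(E_x)\ge\beta(x)(1-\bar\gamma)^m(1-\epsilon v_{\max})^m\ge\beta(x)/2.$$
Their union over $\mathcal X$ has probability at least $2\delta$.

On $E_x$, let $\rho$ be $\pi$ conditioned on $\ell(w,Z_t)=0$ for every $t$ with $x_t=1$. This set has mass $\prod_{t:x_t=1}r_{x_{<t}}$, and its members have type sequence $x$. They satisfy $A_0\le m$, $A_-=\eta V_1$ and $A_+\le\epsilon V_2+m\bar\gamma$. Substitution gives
$$e^{Y(\rho)-\mathrm{KL}(\rho,\pi)}\ge\frac{\omega(x)}{2\beta(x)}=\frac\Omega{8\delta}.$$
Every valid factor is therefore at least $\Omega/8\gtrsim m^{5/2}$. $\square$

*Proof of Theorem 3.* For $m\ge2M$, the function $\Psi(y)=y-M\log(1+y/m)$ is convex, increasing and at least $y/2$. Splitting paths at the levels $L=2^im$ in Proposition 2 gives
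$$\sum_xP(x)e^{\Psi(Y(x))}\lesssim\sum_{i\ge0}2^{-iM}(2^im)^{M-1}\lesssim m^{M-1}.$$
Apply Lemma 1. For large $m$, its conclusion forces $Y(\rho)\le(2b+1)m$ whenever $\mathrm{KL}(\rho,\pi)\le bm$. Thus $Y(\rho)\le\Psi(Y(\rho))+M\log(2b+2)$, which proves the upper bound.

For the lower bound, put $n=\lfloor\min(b,1)m/(2M)\rfloor$. For $j\ge1$, use $v_{t,j}=2^t$ when $t\le\min(n,\tau_j)$. Use $v_{m,1}=2^{\tau_1}$ if $\tau_1\le n$, and set all other entries with $j\ge1$ to zero.

Then $\mathcal X$ has $n(n-1)\cdots(n-d+1)$ paths. Each has $N_1=2$, $N_j=1$ for $j\ge2$, and $V_j\asymp2^{\tau_j}$ for $j\ge1$. Hence $\omega(x)\asymp1$ and $\Omega\asymp n^{M-1}$.

Apply Lemma 2 with $p=\min(1,2\delta)$. The choice $\eta=2^{-n}m^{-M-1}$ satisfies (8) for large $m$. The resulting posteriors have $\mathrm{KL}(\rho,\pi)\le\log(2\eta^{-M})\le bm$. $\square$

## 5 ASIDE: THE ONE-SIDED RISK CERTIFICATE

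Biggs and Guedj bound the excess risk through the function
$$\phi(u,b)=\sup\{r_+-r_-:r\in\Delta_3,\ \mathrm{kl}(u\|r)\le b\}.$$
This involves only one direction in the simplex, and it admits a much smaller factor.

**Theorem 4.** *Let $C=e\lceil\frac12\sqrt m\log(2m)\rceil$. In every three-type problem, with probability at least $1-\delta$, all $\rho$ satisfy*
$$\min\Big\{\mathcal E(\rho),1-\frac1m\Big\}\le\phi\Big(\frac{N(\rho)}m,\ \frac{\mathrm{KL}(\rho,\pi)+\log(C/\delta)}m\Big).$$
*Any factor for which this holds at all levels is $\gtrsim\sqrt m$, even for de-biased classification.*

The stated $C$ is at most $2m$ for $m\ge5$, so their excess-risk certificate is valid whenever it is below $1-1/m$. Taking one hypothesis and $U_t=(\ell_t^\star(Z_t),0,1-\ell_t^\star(Z_t))$ also bounds the average risk of the reference. This can replace their Theorem 3, whose proof likewise treats random means as fixed.

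The upper bound uses the duality of Honda and Takemura (2010), which we rederive, and a betting construction related to that of Jang et al. (2023). The lower bound uses the standard change of measure for repeated likelihood-ratio tests (see Siegmund, 1985).

*Proof.* **Upper bound.** For $s\ge0$ let $\theta(s)=(e^{-s},e^s,\cosh s)$, and define
$$G(s;u,z)=\sum_ju_j\log\theta_j(s)-\log(\cosh s-z\sinh s).$$
Two applications of the arithmetic–geometric mean inequality give
$$e^{mG(s;N(w)/m,\,\mathcal E(w))}\le\prod_t\frac{\theta(s)\cdot U_t(w)}{\theta(s)\cdot\mu_t(w)}.$$
The right side has expectation one. The function $G$ is jointly convex in $(u,z)$ and nondecreasing in $z$.

Put $u=N(\rho)/m$, $z=\min\{\mathcal E(\rho),1-1/m\}$ and $J=C/e$. Apply Donsker–Varadhan, Markov's inequality and a union bound at the points $s_k=2k/\sqrt m$, $1\le k\le J$. With probability at least $1-\delta$,
$$mG(s_k;u,z)\le\mathrm{KL}(\rho,\pi)+\log(J/\delta)$$
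for all $k$ and $\rho$. This also holds at $s_0=0$, where $G=0$.

Since $\partial_s^2G\ge-1$, interpolating between grid points adds at most $1/(2m)$ to $G$. Each $e^{-s}\theta_j(s)$ is nonincreasing, so for $s\ge s_J\ge\log(2m)$,
$$G(s;u,z)-G(s_J;u,z)\le\log\Big(1+\frac{1+z}{1-z}e^{-2s_J}\Big)\le\frac1{2m}.$$
Hence $m\sup_sG\le\mathrm{KL}(\rho,\pi)+\log(C/\delta)$.

It remains to find $r\in\Delta_3$ with $r_+-r_-\ge z$ and $\mathrm{kl}(u\|r)=\sup_sG$. Write $\xi=(1,-1,0)$. The substitution $\lambda=\tanh s/(1-z\tanh s)$ shows that $\sup_sG$ is the maximum over $[0,1/(1-z)]$ of
$$g(\lambda)=\sum_ju_j\log(1-\lambda(\xi_j-z)).$$
At a maximiser put $r_j=u_j/(1-\lambda(\xi_j-z))$, with $r_j=0$ when $u_j=0$. Then
$$\sum_jr_j=1-\lambda g'(\lambda),\qquad\sum_jr_j(\xi_j-z)=-g'(\lambda).$$
If $\lambda<1/(1-z)$, then $g'(\lambda)\le0$ and $\lambda g'(\lambda)=0$, so $r$ is as required. Otherwise $u_+=0$ and $g'(\lambda)\ge0$. Adding $\lambda g'(\lambda)$ to $r_+$ then gives the required vector.

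**Lower bound.** Take one hypothesis whose loss is a fair bit, and let $\sigma_t=2\ell(w,Z_t)-1$. Define
$$W_t=\max_{0\le\gamma\le1}\sum_{i\le t}\log(1-\gamma\sigma_i),$$
and let $T$ be the first time that $W_t\ge m/10$. The reference uses $1-\ell$ up to time $T$, and $\ell$ afterwards. Thus $\mathcal E=0$.

If $T\le m$, every $r$ with $r_+\ge r_-$ satisfies $m\,\mathrm{kl}(N/m\|r)\ge W_T$. This follows from Donsker–Varadhan with the weights $(1-\gamma,1+\gamma,1)$. The supremum defining $\phi$ is attained, so the certificate fails on $\{T\le m\}$ whenever $\log(C/\delta)<m/10$.

Let $Q$ be the law obtained by drawing the bias of the signs uniformly from $[0,1]$. Under $Q$, the number of negative signs among the first $m$ is uniform on $\{0,\dots,m\}$. Since $\mathrm{kl}(3/4\|1/2)>1/10$, we have $Q(T\le m)\ge1/4$.

The increments of $W_t$ are at most $\log2$, so $T\ge m/10$ and $W_T\le m/10+\log2$. If there are $k$ negative signs by time $T$, then $W_T=T\,\mathrm{kl}(k/T\|1/2)$. Stirling's formula gives
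$$\frac{dQ}{d\mathbb P}\Big|_{\mathcal F_T}=\frac{2^T}{(T+1)\binom Tk}\lesssim\frac{e^{W_T}}{\sqrt T}\lesssim\frac{e^{m/10}}{\sqrt m}.$$
Hence $\mathbb P(T\le m)\gtrsim\sqrt m\,e^{-m/10}$. Taking $\delta=2Ce^{-m/10}$ forces $C\gtrsim\sqrt m$. If this $\delta$ is at least one, the conclusion is immediate. $\square$

## 6 SUMMARY

When conditional means depend on the past, the best factor in the vector PAC-Bayes-kl inequality has order $R(M,m)$, which changes form at five error types. For online de-biasing of i.i.d. examples, the full three-type inequality needs the term $\frac52\log m+O(1)$. Its one-sided risk certificate needs $\frac12\log m+O(\log\log m)$. Both leading coefficients are optimal for bounds that hold at all confidence levels.

The i.i.d. lower bounds that match these coefficients use small $\delta$. At a fixed $\delta$, Proposition 1 and Theorem 1 show that the best factor in the de-biased three-type inequality grows faster than $m$ and no faster than $m^{5/2}$. We leave its exact order open.
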